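# The optimal complexity exponent of line search methods with well-conditioned directions is 2/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Modified conjugate gradient methods are often designed so that their iteration matrices are well conditioned and their directions have the sufficient descent and trust region properties. This paper determines what that design costs for smooth strongly convex problems with condition number $\kappa$. In high dimension, every deterministic method with these two properties and Wolfe steps, or Armijo steps that are not too short, needs $\kappa^{2/3-o(1)}$ iterations in the worst case to halve the optimality gap. The bound allows unlimited memory and unlimited function values in the line search, provided that full gradients are used only at the iterates. Such methods therefore cannot reach Nesterov's $\sqrt\kappa$ complexity. The exponent is sharp: a restarted method that knows the Lipschitz constant and caps its Wolfe steps needs $O(\kappa^{2/3}\log(1/\epsilon))$ iterations, with directions within any prescribed relative distance of the negative gradient. With exact line searches, directions that are computed from data at the iterates and lie within one percent of the negative gradient need order $\kappa$ iterations.

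*Keywords:* Conjugate gradient methods, Sufficient descent, Trust region property, Iteration matrix, Lower complexity bounds

## 1. Introduction

The subject of this paper is the monotone system

$$F(x)=0,\qquad F=\nabla f,\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is $\mu$-strongly convex and $F$ is $L$-Lipschitz. We denote this class of functions by $\mathcal F_{\mu,L}$ and write $\kappa=L/\mu$, $f^*=\min f$ and $g_k=F(x_k)$. Large instances are usually solved by an iteration

$$x_{k+1}=x_k+\vartheta_kd_k,\qquad d_k=-M_kg_k. \tag{2}$$

In conjugate gradient (CG) methods [1, 2], the iteration matrix $M_k$ is a low-rank correction of the identity.

Much of the work on CG methods modifies the classical formulas to obtain the sufficient descent and trust region properties

$$g_k^Td_k\le-c\|g_k\|^2,\qquad \|d_k\|\le C\|g_k\|, \tag{3}$$

with positive constants that do not depend on the problem. Babaie-Kafaki and Ghanbari [3] chose CG parameters through the singular values of $M_k$. Recently, Halilu et al. [4] applied this idea to a Dai–Yuan projection method for monotone equations. They bring the extreme singular values of $M_k$ as close together as possible, and they obtain (3) with constants that can be made arbitrarily close to 1.

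For problem (1), the step is normally required to satisfy the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1\vartheta_kg_k^Td_k, \tag{4}$$

$$g_{k+1}^Td_k\ge c_2\,g_k^Td_k, \tag{5}$$

where $0<c_1<c_2<1$. By (3) and (4), the decrease of $f$ is at least $c_1(c/C)\|g_k\|\|x_{k+1}-x_k\|$. By (3) and (5), $\|x_{k+1}-x_k\|\ge(1-c_2)(c/C)\|g_k\|/L$. Hence

$$f(x_k)-f(x_{k+1})\ge\gamma\|g_k\|\max\{\|x_{k+1}-x_k\|,\ \|g_k\|/L\}, \tag{6}$$

with $\gamma=c_1(1-c_2)c^2/C^2$. The same holds, with another $\gamma$, for any step that satisfies (4) and has length at least a fixed multiple of $\|g_k\|/L$. The first part of (6) is the descent condition of Absil et al. [5].

Inequality (6) gives the $O(\kappa\log(1/\epsilon))$ complexity of steepest descent, whereas the optimal complexity is $O(\sqrt\kappa\log(1/\epsilon))$ [6, 7]. CG directions are meant to close this gap. It is therefore natural to ask whether any formula satisfying (3) can do so.

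Earlier negative results concern particular directions or restricted memories. De Klerk et al. [8] found the rate of the worst directions in a cone around $-g_k$ under exact line search. Das Gupta et al. [9] gave examples on which two classical CG methods do no better than steepest descent. Kuruzov et al. [10] showed that exact subspace methods with certain restricted memories are not accelerated. On the positive side, Karimi and Vavasis [11] obtained an accelerated CG method by switching to Nesterov steps. Altschuler and Parrilo [12] reached the exponent $0.7864\ldots$ with $d_k=-g_k$, using steps that may increase $f$. To our knowledge, no bound beyond the general $\Omega(\sqrt\kappa)$ was known for the best rule satisfying (3)–(5).

The contributions of this work are as follows:

- Every deterministic method that satisfies (6) and uses full gradients only at its iterates needs $\kappa^{2/3-o(1)}$ iterations on some high-dimensional problem (Theorem 2).
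- A low-memory method that knows $L$ attains $O(\kappa^{2/3}\log(1/\epsilon))$. It satisfies (6), and it satisfies (3) with $c$ and $C$ as close to 1 as desired (Theorem 1).
- With exact line searches and $\|d_k+g_k\|\le\|g_k\|/100$, no deterministic rule based on data at the iterates improves on the order of steepest descent in high dimension (Theorem 3).

Section 2 presents the method and Section 3 analyzes it. Section 4 contains the lower bounds, which are the main part of the paper. Section 5 concludes.

## 2. Motivation and algorithm of the method

The exponent $2/3$ has an informal explanation. Let $L=1$ and consider a valley of slope 1 and length $\kappa$. Convexity allows the valley to turn $N$ times, each time by an angle $N^{-1/2}$ into a new dimension. A step of length $S$ across one turn creates a transverse gradient of size $SN^{-1/2}$. Once this exceeds the slope by a large factor, (3) and (4) forbid the next long step. Thus $S\lesssim\sqrt N$, and $NS\approx\kappa$ gives $N\gtrsim\kappa^{2/3}$.

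This suggests keeping an average $v_k$ of past gradients and taking long steps only while $g_k$ is close to it. The permitted step grows like the square root of the number of iterations since the last restart.

**Algorithm 1**

**Data**: $x_0$, $L$, $0<\eta\le1/2$, $0<c_1<c_2<1$, and $\nu=\min\{\eta,1-c_2\}^2/96$.

**Initialization**: Set $k=j=0$, $v_0=g_0$ and $G=\|g_0\|$.

**Step 1**: Stop if $g_k=0$. Otherwise put $S_k=\sqrt{1+\nu j}$ and

$$(d_k,\bar\vartheta_k)=\begin{cases}\big(-v_k-(g_k-v_k)/S_k,\ \ S_k/L\big),&\text{if }\|g_k-v_k\|\le\eta\|g_k\|,\\ \big(-g_k,\ \ 1/L\big),&\text{otherwise.}\end{cases} \tag{7}$$

**Step 2**: If $\bar\vartheta_k$ satisfies (4), take $\vartheta_k=\bar\vartheta_k$. Otherwise take any $\vartheta_k\in(0,\bar\vartheta_k)$ satisfying (4) and (5). Set $x_{k+1}=x_k+\vartheta_kd_k$.

**Step 3**: Set $v_{k+1}=v_k+\theta_k(g_{k+1}-v_k)$ with $\theta_k=L\vartheta_k/(2S_k^2)$, and increase $j$ by 1.

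**Step 4** (restart): If $\|g_{k+1}\|\le G/2$, reset $v_{k+1}=g_{k+1}$, $G=\|g_{k+1}\|$ and $j=0$.

**Step 5**: Increase $k$ by 1 and return to Step 1.

The iterations between consecutive restarts form a *cycle*. The method stores a fixed number of vectors and does not use $\mu$.

## 3. Convergence results

**Assumption 1.** The function $f$ belongs to $\mathcal F_{\mu,L}$.

In all proofs we rescale $f$ so that $L=1$, unless stated otherwise.

**Lemma 1.** *Algorithm 1 is well defined. It satisfies (3) with $c=1-\eta$ and $C=1+\eta$, and (6) with $\gamma=c_1(1-c_2)/9$. Moreover, $d_k=-M_kg_k$ for a symmetric matrix $M_k$ with eigenvalues in $[1-\eta,1+\eta]$.*

*Proof.* By (7), $\|d_k+g_k\|\le\eta\|g_k\|$, which gives (3). A multiple of a reflection, of norm at most $\eta$, maps $g_k$ to $-(d_k+g_k)$. Adding the identity gives $M_k$.

If $\bar\vartheta_k$ fails (4), apply bisection to $[0,\bar\vartheta_k]$. Keep a left endpoint that satisfies (4) but not (5), and a right endpoint that fails (4). On any such interval the directional derivative varies by at least $(c_2-c_1)|g_k^Td_k|$, so the interval has length at least $2(c_2-c_1)/9$. An acceptable step is therefore found in $O(1+\log S_k)$ trials.

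If (5) holds, (6) was derived in Section 1. Otherwise $\vartheta_k\ge1$, so $\|x_{k+1}-x_k\|\ge\|g_k\|/2$ and (6) follows from (4). □

The next argument is a variant of Nesterov's estimate sequences [7]. At the start of a cycle, let $A_k$ be the affine function tangent to $f$ at $x_k$. Within the cycle, let $A_{k+1}$ be the convex combination of $A_k$ and the tangent at $x_{k+1}$, with weights $1-\theta_k$ and $\theta_k$. Then $A_k\le f$ and $\nabla A_k=v_k$. Define

$$\Gamma_k=f(x_k)-A_k(x_k),\qquad P_k=\Gamma_k/S_k^2+\|v_k\|^2 .$$

Thus $P_k\ge0$, and $P_k=G^2$ at the start of a cycle.

**Lemma 2.** *Let $\tau_k=\vartheta_k/\bar\vartheta_k$. With $P_{k+1}$ computed before any reset in Step 4,*

$$S_k^2(P_k-P_{k+1})\ge\frac{\tau_k}4\|g_k-v_k\|^2+\frac18\|g_{k+1}-g_k\|^2. \tag{8}$$

*Proof.* Drop the index $k$, and put $e=g_k-v$ and $e'=g_{k+1}-v$. In both cases of (7), $x_k-x_{k+1}=\tau e+\vartheta v$. The function $f-A_k$ is nonnegative and convex with a 1-Lipschitz gradient. Hence

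$$\begin{aligned}\Gamma_{k+1}\le(f-A_k)(x_{k+1})&\le\Gamma_k-e'^T(\tau e+\vartheta v)-\tfrac12\|e-e'\|^2\\&=\Gamma_k-\vartheta v^Te'-\tfrac\tau2(\|e\|^2+\|e'\|^2)-\tfrac{1-\tau}2\|e-e'\|^2.\end{aligned}$$

Since $\vartheta\le\tau S$ and $\tau\le1$, Step 3 gives

$$S^2\|v_{k+1}\|^2\le S^2\|v\|^2+\vartheta v^Te'+\tfrac\tau4\|e'\|^2.$$

Add these inequalities, and use $S_{k+1}\ge S$ and $\|e\|^2+\|e'\|^2\ge\frac12\|e-e'\|^2$. □

### 3.1. Rate of convergence

**Theorem 1.** *Under Assumption 1, for $0<\epsilon\le1/2$, Algorithm 1 reaches $f(x_k)-f^*\le\epsilon(f(x_0)-f^*)$ within $K\kappa^{2/3}\log(1/\epsilon)$ iterations. The constant $K$ depends only on $\eta$, $c_1$ and $c_2$.*

*Proof.* Consider the first $N\ge2/\nu$ iterations of a cycle that starts with optimality gap $\Delta$. In all of them $\|g_k\|>G/2$. Call an iteration *long* if it uses the first case of (7) and $\tau_k=1$.

In any other iteration, either $\tau_k=1$ and $\|g_k-v_k\|>\eta\|g_k\|$, or (5) holds. In the latter case $\|g_{k+1}-g_k\|^2\ge\frac34(1-c_2)^2\|g_k\|^2$, since the angle between $d_k$ and $-g_k$ is at most $\pi/6$. In both cases the right side of (8) is at least $2\nu G^2$. There are therefore at most $(1+\nu N)/(2\nu)\le3N/4$ such iterations.

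So at least $N/4$ iterations are long. Their values $S_k\ge\sqrt{\nu(j+1)}$ sum to at least $\sqrt\nu N^{3/2}/12$. By (4), each of them decreases $f$ by at least $c_1S_kG^2/8$. Consequently the cycle has length at most

$$\max\Big\{\frac2\nu,\ \Big(\frac{96\Delta}{c_1\sqrt\nu\,G^2}\Big)^{2/3}\Big\}. \tag{9}$$

Let $\Delta_0=f(x_0)-f^*$. We have $2\Delta/\kappa\le G^2\le2\Delta\le2\Delta_0$, so every cycle has length $O(\kappa^{2/3})$. At most $1+\log_4\kappa$ cycles have $G^2\ge2\Delta_0/\kappa$. For these, the second terms in (9) are dominated by a geometric series, so their total length is $O(\kappa^{2/3})$. After $\lceil\log_4(1/\epsilon)\rceil$ further cycles, $\Delta\le\kappa G^2/2\le\epsilon\Delta_0$. □

## 4. Worst-case examples and discussions

### 4.1. Example 1: Arbitrary descent and trust region constants

Here a *method* is any deterministic rule of the following kind. At iteration $k$ it knows $g_0,\dots,g_k$ and names an arbitrary vector $d_k$. It is then told all values of $f$ on

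$$x_0+\operatorname{span}\{g_0,\dots,g_k,d_0,\dots,d_k\},$$

and it chooses $x_{k+1}$ in this set. It may know $\mu$ and $L$ and remember everything. This covers every direction formula, combined with every line search based on values and derivatives along the search line.

The hard function is built on a tree. A long step in the variable of a node activates a child, whose large gradient prevents further long steps until the child has been dealt with. The child is a smaller problem of the same kind. Smoothed maxima that reveal one coordinate at a time, and the final rotation argument, are standard [6, 13, 14].

Fix $\gamma\in(0,1)$ and $\sigma\in(0,1/10)$. Throughout, $\kappa$ is sufficiently large in terms of $\gamma$ and $\sigma$, and $\ell=\lceil\log^2\kappa\rceil$.

**The tree.** Each node $p$ has a *range* $D_p$. The root $o$ has $D_o=\kappa/5$. A node $p$ with $D_p<\kappa^{5\sigma}$ is a leaf. Otherwise it has a child $q=(p,t,j)$ for each power of two $t$ and each integer $j$ with

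$$\kappa^\sigma D_p^{1/3}\le t\le D_p^{3/4},\qquad 0\le j<D_p/t.$$

The range and the *weight* of this child are

$$D_q=\frac{t^{3/2}}{4\ell D_p^{1/2}},\qquad W_q=(\kappa/D_q)^\sigma. \tag{10}$$

It follows that

$$\frac{\kappa^{3\sigma/2}}{4\ell}\le D_q\le D_p^{5/8},\qquad \frac{D_q}t\le\kappa^{-5\sigma/8},\qquad \kappa^{3\sigma/8}\le W_q\le\kappa^\sigma<\frac{D_q}{2\ell}. \tag{11}$$

In particular, the height of the tree is bounded in terms of $\sigma$ alone. Children of $p$ with the same $t$ and the same residue of $j$ modulo 16 form a *group*. There are at most $\ell$ values of $t$, hence at most $16\ell$ groups per node.

**The function.** The root owns one coordinate $y_o$. Every other node $q$ owns $\ell$ coordinates $y_{q,1},\dots,y_{q,\ell}$, and we write $y_q=y_{q,\ell}$. Let $\mathcal T_q$ be the set of coordinates owned by $q$ and its descendants. There are also $\lceil\kappa\rceil$ *free* coordinates owned by no node.

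For $q=(p,t,j)$, put $s_q(y)=y_p/t-j$ and

$$h_q(y)=W_q\max\Big\{0,\ \max_{1\le i\le\ell}\big(D_qs_q(y)-y_{q,i}-iW_q\big)\Big\}.$$

For the root, put $h_o(y)=-y_o+\|y\|^2/(2(\kappa-1))$. Define

$$\Phi_p=h_p+\sum_{\text{groups }\mathcal G\text{ of }p}\ \max_{q\in\mathcal G}\Phi_q,$$

$$Q=\big\{y:\ y_{q,i}\ge2D_q\max\{0,s_q(y)-8\}\ \text{ for all }q\ne o\text{ and all }i\big\},$$

$$f(x)=\min_{y\in Q}\Big\{\Phi_o(y)+\tfrac12\|x-y\|^2\Big\}. \tag{12}$$

This is the Moreau envelope of a $(\kappa-1)^{-1}$-strongly convex function, so $f\in\mathcal F_{1/\kappa,1}$. The minimizer $y$ in (12) is unique and is a nonexpansive function of $x$. The gradient $\nabla f(x)=x-y$ is a subgradient at $y$ of $\Phi_o$ restricted to $Q$.

Note that $\Phi_q\ge0$ for $q\ne o$. Expanding the recursion shows that $\Phi_o$ is a maximum of sums of at most $m$ distinct functions $h_p$, where $m=\kappa^{o(1)}$ because the height is bounded.

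**Lemma 3.** *Let $y\in Q$ and $q\ne o$.*

*(a) The function $h_q$ is $2W_q$-Lipschitz, and $0\le h_q(y)\le8W_qD_q$.*

*(b) If $s_q(y)\ge16$, then $\Phi_q(y)=0$.*

*(c) For each node $p$ there is a vector $\omega^p$ supported on $\mathcal T_p$ that equals 1 on the coordinates owned by $p$, and whose other entries have squares summing to at most 1. Moving along $\omega^p$ keeps $y$ in $Q$ and does not increase $h_{p'}$ for any proper descendant $p'$ of $p$.*

*Proof.* The Lipschitz bound follows from $D_q\le t$. On $Q$ we have $D_qs_q-y_{q,i}\le D_q\min\{s_q,16-s_q\}$. This proves (a), and it shows that $h_q(y)=0$ if $s_q\ge16$. In that case $y_q\ge16D_q$, so every child $q'$ of $q$ has $s_{q'}\ge15D_q^{1/4}\ge16$. Induction gives (b).

For (c), work down from $p$. For each descendant $q=(p',t,j)$, set $\omega_{q,i}=2(D_q/t)\,\omega_{p'}$. Then $y_{q,i}$ grows at the same rate as $2D_qs_q$, which preserves the constraints and does not increase $h_q$. By (10), the children of $p'$ contribute at most

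$$\omega_{p'}^2\sum_t\frac{2D_{p'}}t\cdot\ell\cdot\frac{4t}{16\ell^2D_{p'}}\le\frac{\omega_{p'}^2}2$$

to $\|\omega\|^2$. Summing over generations proves the claim. □

In Lemmas 4–6, the sequence $x_0=0,x_1,\dots$ satisfies (6) and is *zero-respecting*: a tree coordinate of $x_k$ vanishes if it vanishes in $g_0,\dots,g_{k-1}$. Put $y^k=x_k-g_k$. By induction, a tree coordinate of $x_k$ vanishes if it vanishes in $y^0,\dots,y^{k-1}$. Since $h_o(y^k)\le f(x_k)\le f(0)\le0$, all $y^k$ lie in the ball $\mathcal B=\{h_o\le0\}$, on which $\|\nabla h_o\|\le1$.

**Lemma 4.** *Let $q\ne o$, and suppose that $s_q(y^k)\le0$ for all $k<a$.*

*(a) The vectors $y^0,\dots,y^{a-1}$ and $x_a$ vanish on $\mathcal T_q$, and $\Phi_q(y^k)=0$ for $k<a$.*

*(b) If also $s_q(y^k)\le8$ for $a\le k\le b$, then $y^k_q=0$ for all $k\le\min\{b,a+\ell-2\}$.*

*Proof.* (a) Suppose that $x$ vanishes on $\mathcal T_q$ and that the minimizer $y$ in (12) has $s_q(y)\le0$. Setting $y$ to zero on $\mathcal T_q$ preserves feasibility and makes $\Phi_q$ zero. It increases neither quadratic term. By uniqueness, $y$ already vanishes there. Now use induction on $k$.

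(b) Let $1\le i<\ell$ and $s_q(y)\le8$. Suppose that $x$ vanishes at $(q,i),\dots,(q,\ell)$ and on all proper descendants of $q$. Then $y_{q,i}\le W_q$. Otherwise, lowering this coordinate would be feasible, would raise $\Phi_o$ at rate at most $W_q$, and would lower $\frac12\|x-y\|^2$ faster.

The $i$-th term in $h_q(y)$ is therefore at least $D_qs_q-(i+1)W_q$. Hence setting the later coordinates of $q$, and all those of its proper descendants, to zero is feasible and does not increase the objective. So they vanish. Applying this to $x_{a+i-1}$ for $i=1,2,\dots$ proves (b). □

Call $p$ *exposed* at $y$ if, for each non-root node $q$ on the path from $o$ to $p$ (including $p$), all other members $q'$ of the group of $q$ have $\Phi_{q'}(y)=0$. The root is always exposed.

Call an interval of indices $[a,b]$ a *passage through* $p$ if

- $y^k_p=0$ for $k<a$, and $y^b_p\ge D_p/2$;
- $p$ is exposed at $y^k$ and $y_p^k<D_p/2$ for $a\le k<b$;
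- $\sum_{k=a}^b\|g_k\|^2\le\kappa^{1.1\sigma}D_p$.

The next lemma shows that a newly activated child holds the iterates in place until they have passed through it.

**Lemma 5.** *Let $q=(p,t,j)$ and $a\le b$. Suppose that*

$$s_q(y^k)\le0\ \text{ for }k<a,\qquad 2\le s_q(y^a)\le6,\qquad \|g_a\|\le\gamma t/8. \tag{13}$$

*Suppose also that $p$ is exposed at $y^k$ and $y^k_q<D_q/2$ for $a\le k<b$. Then $\|y^k-y^a\|\le t$ for $a\le k\le b$. If moreover $y^b_q\ge D_q/2$, then $[a+\ell-1,b]$ is a passage through $q$.*

*Proof.* Let $Z=4m\ell/\gamma$. By (11), $W_q/Z\ge1$. Obtain $\Psi$ from $\Phi_o$ by replacing with zero every non-root $h_{q'}$ that has $W_{q'}>W_q/Z$. By Lemma 3(a), $\Psi$ is Lipschitz on $\mathcal B$ with constant $2mW_q/Z=\gamma W_q/(2\ell)$.

The product $W_{q'}D_{q'}=\kappa W_{q'}^{1-1/\sigma}$ decreases as the weight grows. So on $Q$,

$$0\le\Phi_o-\Psi\le H:=8mZ^{1/\sigma}W_qD_q=\kappa^{o(1)}W_qD_q.$$

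Thus $U_k=f(x_k)-\Psi(y^k)$ satisfies

$$\tfrac12\|g_k\|^2\le U_k\le\tfrac12\|g_k\|^2+H. \tag{14}$$

We prove the distance bound by induction. Assume that it holds at the indices $a,\dots,k$, where $k<b$. Then $1\le s_q\le7$ at these indices.

The members of the group of $q$ with smaller $j$ vanish by Lemma 3(b). Those with larger $j$ vanish by Lemma 4(a). So $q$ is exposed at $y^k$. Also $h_q(y^k)\ge W_q(D_q/2-\ell W_q)>0$.

By Lemma 3(c) and exposure, the derivative of $\Phi_o$ at $y^k$ in the feasible direction $\omega^q$ is at most $-W_q+\|\omega^q\|$. It is also at least $g_k^T\omega^q$. Since $\|\omega^q\|^2\le\ell+1$, we obtain

$$\|g_k\|\ge W_q/\sqrt{\ell+1}-1\ge W_q/\ell. \tag{15}$$

Now (6), (15), the Lipschitz bound for $\Psi$ and $\|y^{k+1}-y^k\|\le\|x_{k+1}-x_k\|$ give

$$U_k-U_{k+1}\ge\frac\gamma2\|g_k\|\max\{\|x_{k+1}-x_k\|,\|g_k\|\}. \tag{16}$$

The same argument gives (15) and (16) at every index $i\in[a,k]$. If $U_i>2H$, then $\|g_i\|^2\ge U_i$ by (14), and so

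$$\|x_{i+1}-x_i\|\le\frac4\gamma\big(\sqrt{U_i}-\sqrt{U_{i+1}}\big),\qquad U_{i+1}\le\Big(1-\frac\gamma2\Big)U_i. \tag{17}$$

Such steps, if any, come first, and their total length is at most $4\|g_a\|/\gamma\le t/2$. By (15), (16) and (11), the other steps have total length at most

$$\frac{4\ell H}{\gamma W_q}=\kappa^{o(1)}D_q\le\frac t2.$$

Hence $\|y^{k+1}-y^a\|\le t$, which completes the induction.

Finally, let $y_q^b\ge D_q/2$. By Lemma 4(b), $b\ge a+\ell-1$ and $y^k_q=0$ for $k<a+\ell-1$. Since $U_a\le\kappa^2$ and $(1-\gamma/2)^{\ell-1}\kappa^2<1\le H$, (17) gives $U_{a+\ell-1}\le2H$. By (16), and by (14) at the index $b$,

$$\sum_{k=a+\ell-1}^b\|g_k\|^2\le4H/\gamma\le\kappa^{1.1\sigma}D_q .$$

All conditions for a passage therefore hold. □

**Lemma 6.** *A passage through a node $p$ of height $r$ contains at least $D_p^{2/3}\kappa^{-4\sigma}\ell^{-r}$ indices.*

*Proof.* We use induction on $r$. For a leaf, $r=0$ and the bound is below 1.

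Let $r\ge1$, and let $[a,b]$ be a passage with $N$ indices. Write $D=D_p$ and $V=\kappa^\sigma D^{1/3}$. Define the records and their increments by

$$\rho_k=\max\{0,y^0_p,\dots,y^k_p\},\qquad \rho_{-1}=0,\qquad \delta_k=\rho_k-\rho_{k-1}.$$

Then $\sum_{k=a}^b\delta_k\ge D/2$.

For $k\in[a,b]$ and an admissible size $t$, let $q(k,t)=(p,t,\lceil\rho_{k-1}/t\rceil)$. This child exists because $\rho_{k-1}<D/2$. It satisfies $s_q(y^i)\le0$ for $i<k$, and if $\delta_k>0$ then

$$\delta_k/t-1<s_q(y^k)\le\delta_k/t. \tag{18}$$

Let $\bar t$ be the largest admissible size. We claim that $\delta_k<5\bar t$. Otherwise $q=q(k,\bar t/2)$ has $s_q(y^k)\ge9$, and the constraints give $y_q^k\ge2D_q$. This coordinate of $x_k$ is zero by Lemma 4(a). So

$$\|g_k\|^2\ge4D_q^2\ge\frac{D^{5/4}}{256\ell^2}>\kappa^{1.1\sigma}D,$$

which contradicts the definition of a passage.

Call $k$ *small* if $\delta_k<6V$. Small indices contribute at most $6VN$ to $\sum\delta_k$.

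Call $k$ *costly* if it is not small and $\|g_k\|>\gamma\delta_k/48$. Since $V\ge\kappa^{2\sigma}$, costly indices contribute at most

$$\frac1{6V}\Big(\frac{48}\gamma\Big)^2\sum_{k=a}^b\|g_k\|^2\le\frac D{12}.$$

Call the remaining indices *regular*. For regular $k$ there is an admissible $t$ with $3t\le\delta_k<6t$. By (18), the child $q=q(k,t)$ satisfies (13) with starting index $k$.

Take the first regular $k$. Let $k'$ be the first index in $[k,b]$ with $y_q^{k'}\ge D_q/2$, and call $[k,k']$ a *complete block*. If there is no such index, take the incomplete block $[k,b]$. Repeat from the first regular index after the block. The blocks are disjoint and cover all regular indices.

By Lemma 5, a block contributes at most $\delta_k+t\le7t$ to the sum of the increments. Only the last block can be incomplete, and it then contributes at most $7D^{3/4}\le D/12$. Again by Lemma 5, a complete block contains a passage through $q$. By the induction hypothesis and (10), it has at least

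$$D_q^{2/3}\kappa^{-4\sigma}\ell^{1-r}=t\,(4\ell)^{-2/3}D^{-1/3}\kappa^{-4\sigma}\ell^{1-r}$$

indices. Adding all contributions yields

$$\frac D3\le ND^{1/3}\Big(6\kappa^\sigma+7(4\ell)^{2/3}\kappa^{4\sigma}\ell^{r-1}\Big)\le\frac13ND^{1/3}\kappa^{4\sigma}\ell^r,$$

which is the assertion. □

**Theorem 2.** *For every $\gamma\in(0,1)$ and $\varepsilon\in(0,1/2)$ there is a number $\kappa_0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$, and let a method satisfy (6) on $\mathcal F_{\mu,L}$ in every dimension. Then there are $n$ and $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ such that*

$$f(x_k)-f^*>\tfrac12\big(f(x_0)-f^*\big)\qquad\text{for all }k\le\kappa^{2/3-\varepsilon}.$$

*Proof.* Normalize $L=1$ and $x_0=0$. Take $\sigma=\varepsilon/10$, and let $f$ be given by (12). We run the method for $\lceil\kappa\rceil$ iterations on $f(R^Tx)$, choosing the columns of the orthogonal matrix $R$ as they are needed.

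When a coordinate first occurs in a gradient of $f$, assign it a unit column orthogonal to those already assigned. When $d_k$ has a nonzero component orthogonal to the assigned columns, normalize this component and assign it to an unused free coordinate. Unused free coordinates never occur in a gradient, so one is always available. Every answer given to the method depends only on assigned columns. Hence $R$ can be completed arbitrarily at the end.

In the rotated coordinates, the iterates are zero-respecting and satisfy (6). By Lemma 3(c), the points $\lambda\omega^o$ with $\lambda\ge0$ lie in $Q$, and $\Phi_o(\lambda\omega^o)\le-\lambda+\lambda^2/(\kappa-1)$. Together with $\Phi_o\ge h_o$, this gives

$$-(\kappa-1)/2\le f^*\le-(\kappa-1)/4.$$

Suppose that the gap has been halved at iteration $k$. Since $f(0)\le0$, we have $-y^k_o\le f(x_k)\le f^*/2$, and so $y_o^k\ge D_o/2$. Let $b\le k$ be the first index with $y_o^b\ge D_o/2$. By (6) and $\|g_b\|^2\le2(f(x_b)-f^*)$,

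$$\sum_{i=0}^b\|g_i\|^2\le\kappa/\gamma\le\kappa^{1.1\sigma}D_o .$$

Thus $[0,b]$ is a passage through the root. Lemma 6 gives $k+1\ge\kappa^{2/3-4\sigma-o(1)}$, so $k>\kappa^{2/3-\varepsilon}$ for large $\kappa$. □

The decrease $\|g_k\|^2/(2L)$ alone is compatible with $\sqrt\kappa$ complexity, as the subspace method of Nemirovski and Yudin [6] shows. The obstruction is the term in (6) that involves the step length. In particular, a deterministic method of the form (2) with fixed Wolfe constants can attain $\sqrt\kappa$ in this model only if its worst angle with $-g_k$ tends to $\pi/2$ as $\kappa$ grows.

### 4.2. Example 2: Exact line searches

Algorithm 1 may stop well before the minimizer on the search line. For nearly perfectly conditioned directions, replacing this rule by exact minimization removes the whole gain.

We use the interpolation theorem of Taylor et al. [15]. Let finitely many triples $(z_k,w_k,\chi_k)$ satisfy

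$$\chi_j\ge\chi_k+w_k^T(z_j-z_k)+\|w_j-w_k\|^2/(2L_0)\quad\text{for all }j,k. \tag{19}$$

Then some convex function $\chi$ with $L_0$-Lipschitz gradient has $\chi(z_k)=\chi_k$ and $\nabla\chi(z_k)=w_k$ for all $k$.

**Theorem 3.** *Let a deterministic rule compute $d_k$ from $(x_i,f(x_i),g_i)_{i\le k}$, with $\|d_k+g_k\|\le\|g_k\|/100$, and let the line search be exact. For every $\kappa=L/\mu>1$ there are $n$ and $f\in\mathcal F_{\mu,L}$ on $\mathbb R^n$ whose optimality gap is not halved within $(\kappa-1)/(2\cdot10^5)$ iterations.*

*Proof.* Rescale so that $\mu=20/(\kappa-1)$ and $L=20+\mu$. The indices in question are then $k\le10^{-4}/\mu$. Write $x=(a,z)$ with $a\in\mathbb R$, and translate so that $x_0=(0,-u_{-1})$ for a unit vector $u_{-1}$. We construct

$$f(x)=-a+\chi(z)+\tfrac\mu2\|x-x_0\|^2,\qquad \chi(z_k)=0,\qquad \nabla\chi(z_k)=w_k=\lambda_kz_k+\sqrt{\lambda_k}\,u_k .$$

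Here $\lambda_{-1}=\lambda_0=1$, and $u_k$ is a unit vector orthogonal to $z_0,\dots,z_k$ and to the earlier $u_i$. We maintain

$$0.8\le\lambda_k\le1.25,\qquad \big\|z_k+u_{k-1}/\sqrt{\lambda_{k-1}}\big\|\le0.04,\qquad\|x_k-x_0\|\le3k. \tag{20}$$

These bounds give $0.85\le\|z_k\|\le1.16$, $\|w_k\|^2\le3.4$ and $\|g_k\|\le2.1$. The rule therefore returns $d_k=(1,-w_k)+(\alpha,e)$ with $\|(\alpha,e)\|\le0.025$.

Set $x_{k+1}=x_k+d_k/\lambda_k$. This step has length at most 3, and $z_{k+1}=-u_k/\sqrt{\lambda_k}+e/\lambda_k$. The equation $g_{k+1}^Td_k=0$ holds if we choose

$$\lambda_{k+1}=\frac{1+\alpha-\mu(x_{k+1}-x_0)^Td_k}{\lambda_k\|z_{k+1}\|^2-z_k^Te}.$$

The numerator lies in $[0.97,1.03]$ and the denominator in $[0.91,1.09]$. Hence (20) holds at $k+1$.

By (20), $w_k^Tz_k=\lambda_k\|z_k\|^2\ge0.57$. For $j\ne k$ we have $z_k^Tz_j\le0.1$ and $u_k^Tz_j\le0.04$, so $w_k^Tz_j\le0.17$. Also $\|w_j-w_k\|^2\le14$. Thus (19) holds with $L_0=20$, and a suitable $\chi$ exists.

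For the resulting $f$, each $x_{k+1}$ is the exact minimizer on its search line. Finally, $f(x_0)=0$, $f(x_k)\ge-3k$ and $f^*\le-1/(2\mu)$. So the gap is not halved. □

## 5. Conclusion

On smooth strongly convex problems, the best worst-case exponent of $\kappa$ for deterministic methods satisfying (6), with full gradients only at the iterates, is $2/3$. No choice of CG parameter, restart rule or memory can lower it while the sufficient descent, trust region and Wolfe constants stay fixed. Iteration matrices arbitrarily close to the identity already attain this exponent when the steps are capped. With exact line searches, such matrices give only the order of steepest descent.

The lower and upper bounds differ by a factor $\kappa^{o(1)}$. The results do not cover randomized methods, nonsymmetric monotone systems, or the hyperplane projection step used in [4].
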